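# On M-Stationarity for Abs-Normal Forms with a Nondegenerate Instead of a Triangular Switching Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hegerhorst-Schultchen, Kirches and Steinbach proved that local minimizers of a function $f(x,|z(x)|)$ in abs-normal form are M-stationary for a counterpart Mathematical Program with Equilibrium Constraints (MPEC). Their switching equation $z=F(x,|z|)$ has a strictly lower triangular Jacobian $L$ with respect to $|z|$. We reach the same conclusion for every continuous solution $z(x)$, assuming only that the matrices $I-L\Sigma$ of the adjacent branches are nonsingular. This is an open and dense condition on $L$. It allows the MPEC to violate Guignard's constraint qualification, and the point need not be a local minimizer of the MPEC. We also treat singular branches, provided that the homogeneous piecewise linearization of the switching equation has only the trivial solution. The point is then C-stationary with at most $\delta$ multiplier pairs violating M-stationarity, where $\delta$ is the largest rank deficiency of a branch Jacobian. This bound is attained for every $\delta$.

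**Keywords:** Non-smooth optimization, abs-normal form, MPECs, M-stationarity, mapping degree

**AMS Subject Classification:** 90C30, 90C33, 90C46

## 1 Introduction

The abs-normal form [6] collects the arguments of all absolute values in a model in one vector of switching variables. If the model is an explicit program, each switching variable depends only on its predecessors. If the model contains feedback, as equilibrium models do, no such order exists, and the switching equation may have several solutions or none.

For explicit programs, Hegerhorst-Schultchen, Kirches and Steinbach [9] showed that local minimizers are M-stationary for a counterpart MPEC, with no kink qualification. In this paper we show that their conclusion holds along every continuous solution of an implicit switching equation whose branches are nonsingular.

**Notation.** We follow [9]. Thus $\partial_i$ is the derivative with respect to the $i$-th argument, $[z]^\pm:=\max(\pm z,0)$, and $\Sigma:=\operatorname{diag}(\sigma)$ for a signature $\sigma\in\{-1,0,1\}^s$. A signature is *definite* if it has no zero entry, and $\sigma\succeq\hat\sigma$ means that $\sigma_i=\hat\sigma_i$ whenever $\hat\sigma_i\neq0$. The *index* of an isolated zero of a continuous map between spaces of equal dimension is the Brouwer degree of the map on a small ball around that zero.

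**Definition 1** (Implicit Abs-Normal Form)**.** Let $(\hat x,\hat z)\in\mathbb R^n\times\mathbb R^s$. Let $f$ and $F$ be $\mathcal C^1$ near $(\hat x,|\hat z|)$, with values in $\mathbb R$ and $\mathbb R^s$, and let $(\hat x,\hat z)$ solve the *switching equation*

$$z=F(x,|z|).\tag{1}$$

We call the objective $f(x,|z|)$ together with (1) an *implicit abs-normal form*. With derivatives taken at $(\hat x,|\hat z|)$, we put

$$a:=\partial_1f^T,\qquad b:=\partial_2f^T,\qquad Z:=\partial_1F,\qquad L:=\partial_2F.$$

No structure is imposed on $L$. Let $\hat\sigma:=\operatorname{sign}(\hat z)$ and $\alpha:=\{i:\hat z_i=0\}$. The piecewise linearization of $z-F(\hat x,|z|)$ at $\hat z$ is

$$T(\zeta):=\zeta-L\nu(\zeta),\qquad \nu_i(\zeta):=\begin{cases}|\zeta_i|,&i\in\alpha,\\ \hat\sigma_i\zeta_i,&i\notin\alpha.\end{cases}\tag{2}$$

**Definition 2** (Branch Defect, Nondegeneracy)**.** The *branch defect* is

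$$\delta:=\max\big\{s-\operatorname{rank}\begin{bmatrix}Z& I-L\Sigma\end{bmatrix}:\ \sigma\succeq\hat\sigma\text{ definite}\big\}.$$

We call $L$ *nondegenerate* if $\det(I-L\Sigma)\ne0$ for all definite $\sigma\succeq\hat\sigma$.

Nondegeneracy implies $\delta=0$ and $T^{-1}(0)=\{0\}$. For strictly lower triangular $L$, all these determinants equal one. They are therefore nonzero polynomials in $L$, so the nondegenerate matrices are open and dense in $\mathbb R^{s\times s}$.

**Definition 3** (Sheet)**.** A set $\mathcal G$ of solutions of (1) is a *sheet* through $(\hat x,\hat z)$ if it is the zero set of a continuous $\mathbb R^s$-valued map $\Theta$, defined near $(\hat x,\hat z)$, such that $\hat z$ is an isolated zero of $\Theta(\hat x,\cdot)$ with nonzero index. The sheet is *calm* if $\|z-\hat z\|=O(\|x-\hat x\|)$ on $\mathcal G$ near $(\hat x,\hat z)$.

There are two main examples.

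- The graph of any continuous solution $z(x)$ with $z(\hat x)=\hat z$ is a sheet, with $\Theta=z-z(x)$. Minimizing on it means minimizing $\phi(x):=f(x,|z(x)|)$.
- If $T^{-1}(0)=\{0\}$ and $T$ has nonzero degree, then the whole local solution set of (1) is a sheet. Indeed, $\Theta=z-F(x,|z|)$ satisfies $\Theta(\hat x,z)=T(z-\hat z)+o(\|z-\hat z\|)$. The degree of such maps $T$ is studied in [15].

**Contributions.** Our main result is Theorem 11. If $T^{-1}(0)=\{0\}$, every local minimizer on a sheet is C-stationary for the counterpart MPEC, with at most $\delta$ multiplier pairs violating M-stationarity. For nondegenerate $L$ the point is thus M-stationary (Corollary 12). Proposition 20 of [9] is the triangular case. The bound $\delta$ is sharp (Proposition 15). For Lipschitz solutions and zero branch defect, we also derive a chain rule for limiting subgradients (Proposition 13). Under a further condition of Mangasarian–Fromovitz type on directional derivatives, we admit constraints (Proposition 17).

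The sequels [10] of [9] treat constraints but keep $L$ triangular. For other matrices, the theory of MPECs gives M-stationarity of local minimizers under strong regularity [14], which here requires all determinants in Definition 2 to have the same nonzero sign. It also does so under the MPEC versions of the Abadie and Guignard qualifications [2, 3, 7, 19], and under sequential qualifications [13, 16]. Stronger multiplier rules are known under the Abadie and Guignard qualifications [8, 18]. All of these hypotheses fail in Example 14, to which our theorem applies. Continuous selections of solution maps are treated in [5] and implicit programs in [4], with stationarity expressed through convex hulls of generalized derivatives.

Degree theory is a classical tool for proving solvability of equilibrium constraints [1, 12]. We use it to produce multipliers. Our construction is a primal relative of Harder's proofs [7, 8], which form convex combinations of multipliers of the branch problems. Those multipliers need not exist here, and we combine descent directions instead. The number of negative multiplier pairs also enters the Morse index of [11].

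**Structure.** Section 2 fixes the MPEC terminology. Section 3 proves a multiplier rule for general MPECs, applies it to sheets and discusses sharpness. Section 4 adds constraints to the abs-normal form, and Section 5 concludes. The appendix contains the extremal example.

## 2 Background on MPECs

**Definition 4** (MPEC)**.** With $w=(y,u,v)\in\mathbb R^n\times\mathbb R^s\times\mathbb R^s=\mathbb R^N$, we consider

$$\min_w\ \psi(w)\quad\text{s.t.}\quad c(w)=0,\quad c_{\mathcal I}(w)\ge0,\quad 0\le u\perp v\ge0,\tag{3}$$

where $s\ge1$, $c$ has $m$ components, and all functions are $\mathcal C^1$ near a feasible point $\hat w$.

Derivatives are evaluated at $\hat w$, and $c_{\mathcal A}$ collects the active inequalities. The index sets are

$$\mathcal U_+:=\{i:\hat u_i>0\},\qquad \mathcal V_+:=\{i:\hat v_i>0\},\qquad \mathcal D:=\{i:\hat u_i=\hat v_i=0\}.$$

For a direction $d=(d_{\rm y},d_{\rm u},d_{\rm v})$ we write $d^{(i)}:=(d_{{\rm u},i},d_{{\rm v},i})$. With $K:=\{(p,q)\in\mathbb R^2:0\le p\perp q\ge0\}$, define

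$$\begin{aligned}
X&:=\{d:\ \partial c\,d=0,\ \ d_{{\rm v},i}=0\ (i\in\mathcal U_+),\ \ d_{{\rm u},i}=0\ (i\in\mathcal V_+)\},\\
\mathcal T^{\rm lin}&:=\{d\in X:\ d^{(i)}\in K\ (i\in\mathcal D)\},\\
\mathcal O&:=\{d:\ \partial c_{\mathcal A}\,d>0\}.
\end{aligned}$$

The closed cone $\mathcal T^{\rm lin}$ linearizes only the equations and complementarities. If no inequality is active, then $\mathcal O=\mathbb R^N$.

**Definition 5** (Branch Defect of an MPEC)**.** For $\mathcal P\subseteq\mathcal D$, let $J_{\mathcal P}\in\mathbb R^{m\times(n+s)}$ consist of the columns of $\partial c$ that belong to $y$, to $u_i$ with $i\in\mathcal U_+\cup\mathcal P$, and to $v_i$ with $i\in\mathcal V_+\cup(\mathcal D\setminus\mathcal P)$. The *branch defect* of (3) is $\delta:=\max_{\mathcal P}(m-\operatorname{rank}J_{\mathcal P})$.

**Definition 6** ($\mathrm C_r$-Stationary Point)**.** The point $\hat w$ is *$\mathrm C_r$-stationary* if there are multipliers $\lambda$, $\kappa\ge0$, $\mu_{\rm u}$, $\mu_{\rm v}$ with

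$$\begin{aligned}
&\partial\big(\psi-\lambda^Tc-\kappa^Tc_{\mathcal A}-\mu_{\rm u}^Tu-\mu_{\rm v}^Tv\big)=0,\\
&\mu_{{\rm u},i}=0\ \ (i\in\mathcal U_+),\qquad \mu_{{\rm v},i}=0\ \ (i\in\mathcal V_+),\qquad \mu_{{\rm u},i}\,\mu_{{\rm v},i}\ge0\ \ (i\in\mathcal D),
\end{aligned}$$

such that at most $r$ of the pairs $\mu^{(i)}:=(\mu_{{\rm u},i},\mu_{{\rm v},i})$, $i\in\mathcal D$, are *negative*, meaning that both entries are negative.

For $r=0$ this is M-stationarity. For $r\ge|\mathcal D|$ it is C-stationarity [17].

**Lemma 7** (Descent Directions)**.** *Suppose that $\hat w$ is not $\mathrm C_r$-stationary. For each $i\in\mathcal D$ choose a cone $C_i$ among*

$$\mathbb R^2_{\ge0},\qquad\{0\}\times\mathbb R,\qquad\mathbb R\times\{0\},\qquad\mathbb R^2_{\le0},$$

*using the last one at most $r$ times. Then some $d\in X$ satisfies $\partial c_{\mathcal A}\,d\ge0$, $\partial\psi\,d=-1$ and $d^{(i)}\in C_i$ for all $i\in\mathcal D$.*

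*Proof.* Otherwise Farkas' lemma yields multipliers that satisfy the equations in Definition 6, with $\kappa\ge0$ and with $\mu^{(i)}$ in the dual cone of $C_i$. The dual cones are $\mathbb R^2_{\ge0}$, $\mathbb R\times\{0\}$, $\{0\}\times\mathbb R$ and $\mathbb R^2_{\le0}$, respectively. Hence $\hat w$ would be $\mathrm C_r$-stationary. □

## 3 Nondegeneracy Can Replace Triangularity

We first work with the general problem (3). Put $k:=m+s$, and let $B\subset\mathbb R^k$ be the closed unit ball, with boundary $S$.

The idea is to surround a sheet by a sphere. If there are no multipliers, Lemma 7 lets us push this sphere into the half-space of descent without crossing $\mathcal T^{\rm lin}$. There it can be contracted, which the nonzero index forbids. For the push, every point of the sphere must keep one violated constraint. The difficulty arises where this violation changes from $d_{{\rm u},i}<0$ to $d_{{\rm v},i}<0$, since keeping both requires the cone $\mathbb R^2_{\le0}$.

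To control these changes, we add a third ray to $K$. For $\theta>0$ let

$$Y:=K\cup\{(p,\theta p):p\le0\}.$$

This is a tropical line, namely the set where $\min(0,\theta p,q)$ is attained at least twice. Its complement consists of the three disjoint open sectors

$$\Omega^+:=\{p>0,\ q>0\},\qquad\Omega^{\rm u}:=\{p<0,\ \theta p<q\},\qquad\Omega^{\rm v}:=\{q<0,\ q<\theta p\}.$$

**Lemma 8** (Covering a Sphere by Violated Constraints)**.** *Let $\gamma:S\to\mathbb R^N$ be continuous. If $\delta>0$, assume that $\gamma(S)\cap\mathcal T^{\rm lin}=\emptyset$. Then there are continuous maps $\tilde\gamma$ arbitrarily close to $\gamma$ for which $S$ is covered by closed sets $A_0$ and $A_i^+,A_i^{\rm u},A_i^{\rm v}$, $i\in\mathcal D$, such that*

$$\begin{aligned}
\tilde\gamma&\notin X\ \text{ on }A_0,&\qquad \tilde\gamma^{(i)}&>0\ \text{ on }A_i^+,\\
\tilde\gamma_{{\rm u},i}&<0\ \text{ on }A_i^{\rm u},&\qquad\tilde\gamma_{{\rm v},i}&<0\ \text{ on }A_i^{\rm v},
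\end{aligned}\tag{4}$$

*and each point of $S$ lies in $A_i^{\rm u}\cap A_i^{\rm v}$ for at most $\delta$ indices $i$.*

*Proof.* **1. Choice of $\theta$.** Assign to each $i\in\mathcal D$ one of the lines $p=0$, $q=0$ or $q=\theta p$. Let $E_\theta$ be the subspace of those $d\in X$ whose pairs lie on the assigned lines. It is the kernel of a matrix that depends continuously on $\theta$, and $E_0$ is isomorphic to $\ker J_{\mathcal P}$ for some $\mathcal P$. Thus, for small $\theta>0$ and all assignments,

$$\dim E_\theta\le\dim E_0\le n+s-m+\delta=N-k+\delta.$$

Fix such a $\theta$. Then

$$\mathcal Y:=\{d\in X:\ d^{(i)}\in Y\ (i\in\mathcal D)\}$$

is a finite union of polyhedral cones, contained in finitely many subspaces $E$ of codimension at least $k-\delta$.

**2. General position.** Identify $S$ with the boundary of a simplex, and approximate $\gamma$ by a map $\gamma_1$ that is affine on each simplex $\Delta$ of a triangulation. For each $\Delta$ and $E$, consider the induced affine map $\operatorname{aff}\Delta\to\mathbb R^N/E$.

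If this map is not onto, then $\gamma_1(\Delta)+e$ misses $E$ for all $e$ outside a proper affine subspace of $\mathbb R^N$. If it is onto, its fibers have dimension at most $(k-1)-(k-\delta)=\delta-1$. The second case cannot occur for $\delta=0$.

Hence there are arbitrarily small $e$ such that, with $\tilde\gamma:=\gamma_1+e$, the compact polyhedron $Q:=\tilde\gamma^{-1}(\mathcal Y)$ has dimension at most $\delta-1$. It is empty if $\delta=0$. If $\delta>0$, we take $\tilde\gamma$ so close to $\gamma$ that it still misses $\mathcal T^{\rm lin}$.

**3. Covering $Q$.** If $Q$ is empty, put $G_i:=\emptyset$ for all $i$. Otherwise $\delta>0$, and each $\xi\in Q$ has an index $i$ with $\tilde\gamma^{(i)}(\xi)\in Y\setminus K$. So the open sets $\{\tilde\gamma_{{\rm u},i}<0\}$ cover $Q$.

Triangulate $Q$ so finely that the closed star of each vertex lies in one of these sets, and label the vertex with the corresponding $i$. Let $Q_i$ be the closed set of points whose largest barycentric coordinate is attained at a vertex labelled $i$. Every simplex of $Q$ has at most $\delta$ vertices, so no point lies in more than $\delta$ of the $Q_i$.

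By compactness, sufficiently small closed neighborhoods $G_i$ of $Q_i$ in $S$ retain this property, and $\tilde\gamma_{{\rm u},i}<0$ on $G_i$.

**4. Covering the rest.** The continuous function

$$\rho:=\max\Big\{\operatorname{dist}(\tilde\gamma,X),\ \operatorname{dist}(\tilde\gamma^{(i)},Y)\ (i\in\mathcal D)\Big\}$$

vanishes exactly on $Q$. Hence $\rho\ge\eta$ outside $\bigcup_iG_i$ for some $\eta>0$. For $*\in\{+,{\rm u},{\rm v}\}$, let $R_i^*$ be the closed set where $\tilde\gamma^{(i)}\in\Omega^*$ and $\operatorname{dist}(\tilde\gamma^{(i)},Y)\ge\eta$. The sets

$$A_0:=\{\operatorname{dist}(\tilde\gamma,X)\ge\eta\},\qquad A_i^+:=R_i^+,\qquad A_i^{\rm u}:=R_i^{\rm u}\cup G_i,\qquad A_i^{\rm v}:=R_i^{\rm v}$$

cover $S$ and satisfy (4). The sectors are disjoint, so $A_i^{\rm u}\cap A_i^{\rm v}\subseteq G_i$. This proves the last claim. □

**Proposition 9** (A Multiplier Rule from a Linking Sphere)**.** *Let $\Xi$ be a continuous $\mathbb R^k$-valued map near $\hat w$ with $\Xi(\hat w)=0$, all of whose zeros satisfy $c(w)=0$ and $0\le u\perp v\ge0$. Let $\mathcal T$ be the Bouligand tangent cone of $\Xi^{-1}(0)$ at $\hat w$. Assume the following.*

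1. *The point $\hat w$ is a local minimizer of $\psi$ on $\{\Xi=0,\ c_{\mathcal I}\ge0\}$.*
2. *There is a continuous $\gamma:S\to\mathcal O\setminus\mathcal T$ such that $\Xi(\hat w+t\gamma):S\to\mathbb R^k\setminus\{0\}$ has nonzero degree for all small $t>0$.*
3. *If $\delta>0$, then $\gamma(S)\cap\mathcal T^{\rm lin}=\emptyset$.*

*Then $\hat w$ is $\mathrm C_\delta$-stationary for (3).*

*Proof.* The cone $\mathcal T$ is closed, and first order expansion gives $\mathcal T\subseteq\mathcal T^{\rm lin}$. Zeros of $\Xi$ that approach $\hat w$ along a direction in $\mathcal O$ eventually satisfy $c_{\mathcal I}>0$. Assumption 1 therefore gives

$$\partial\psi\,d\ge0\quad\text{for all }d\in\mathcal T\cap\mathcal O.\tag{5}$$

Suppose that $\hat w$ is not $\mathrm C_\delta$-stationary. Take $\tilde\gamma$ and the cover from Lemma 8, with $\tilde\gamma$ so close to $\gamma$ that the two maps are homotopic in the open set $\mathcal O\setminus\mathcal T$.

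For each $\xi\in S$, apply Lemma 7 with

$$C_i:=\begin{cases}\mathbb R^2_{\le0},&\xi\in A_i^{\rm u}\cap A_i^{\rm v},\\ \{0\}\times\mathbb R,&\xi\in A_i^{\rm u}\setminus A_i^{\rm v},\\ \mathbb R\times\{0\},&\xi\in A_i^{\rm v}\setminus A_i^{\rm u},\\ \mathbb R^2_{\ge0},&\text{otherwise},\end{cases}$$

and call the resulting direction $d^\xi$. This is allowed because the first case occurs at most $\delta$ times. By (4), points of $A_i^+$ fall under the last case.

Let $N_\xi$ be the open neighborhood of $\xi$ obtained by deleting from $S$ all covering sets that do not contain $\xi$. Choose a finite subcover $(N_{\xi_l})$ and a subordinate partition of unity $(\chi_l)$, and put

$$W(\xi):=\sum_l\chi_l(\xi)\,d^{\xi_l}.$$

This map is continuous, with $W\in X$, $\partial c_{\mathcal A}W\ge0$ and $\partial\psi\,W=-1$. If $\chi_l(\xi)>0$, then every covering set that contains $\xi$ also contains $\xi_l$. Consequently

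$$W^{(i)}\ge0\ \text{ on }A_i^+,\qquad W_{{\rm u},i}\le0\ \text{ on }A_i^{\rm u},\qquad W_{{\rm v},i}\le0\ \text{ on }A_i^{\rm v}.$$

Thus $\tilde\gamma+\tau W$ satisfies (4) for every $\tau\ge0$, and takes its values in $\mathcal O\setminus\mathcal T^{\rm lin}$. For large $\tau$ its image lies in the convex set $\{d\in\mathcal O:\partial\psi\,d<0\}$, which misses $\mathcal T$ by (5). Hence $\gamma$ is null-homotopic in $\mathcal O\setminus\mathcal T$, and it extends to a continuous map $\Gamma:B\to\mathcal O\setminus\mathcal T$.

By assumption 2, there are $t_j\searrow0$ and $\xi_j\in B$ with $\Xi(\hat w+t_j\Gamma(\xi_j))=0$. Any accumulation point $\xi$ of $(\xi_j)$ satisfies $\Gamma(\xi)\in\mathcal T$, a contradiction. □

We now return to the abs-normal form.

**Definition 10** (Counterpart MPEC [9])**.** The *counterpart MPEC* of an implicit abs-normal form is

$$\min_{x,u,v}\ f(x,u+v)\quad\text{s.t.}\quad u-v-F(x,u+v)=0,\quad0\le u\perp v\ge0,\tag{6}$$

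considered at $\hat w=(\hat x,[\hat z]^+,[\hat z]^-)$.

Here $\mathcal D=\alpha$ and $k=2s$. Up to the order of the columns, the matrices $J_{\mathcal P}$ are $\begin{bmatrix}-Z&(I-L\Sigma)\Sigma\end{bmatrix}$ with $\sigma\succeq\hat\sigma$ definite. So Definitions 2 and 5 give the same $\delta$.

**Theorem 11** (Stationarity of Minimizers on a Sheet)**.** *Let $(\hat x,\hat z)$ be a local minimizer of $f(x,|z|)$ on a sheet $\mathcal G$. Assume that*

*(i) $T^{-1}(0)=\{0\}$, or*

*(ii) $\delta=0$ and $\mathcal G$ is calm.*

*Then $\hat w$ is $\mathrm C_\delta$-stationary for (6). Explicitly, there is $\lambda\in\mathbb R^s$ with $a+Z^T\lambda=0$ such that $\beta:=b+L^T\lambda$ satisfies*

$$\lambda_i=\hat\sigma_i\beta_i\ \ (i\notin\alpha),\qquad|\lambda_i|\le|\beta_i|\ \ (i\in\alpha),\qquad\#\{i\in\alpha:\beta_i<-|\lambda_i|\}\le\delta.\tag{7}$$

*Proof.* We apply Proposition 9 with $\mathcal O=\mathbb R^N$ and

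$$\Xi(x,u,v):=\big(\Theta(x,u-v),\ \min(u,v)\big),\qquad\gamma(\xi):=(0,\xi)\in\mathbb R^n\times\mathbb R^{2s}.$$

The zeros of $\Xi$ are the points $(x,[z]^+,[z]^-)$ with $(x,z)\in\mathcal G$. They are feasible for (6), and assumption 1 holds.

The map $(u,v)\mapsto(u-v,\min(u,v))$ is a homeomorphism of $\mathbb R^{2s}$, with inverse $(z,r)\mapsto([z]^++r,[z]^-+r)$. Hence $(\hat u,\hat v)$ is an isolated zero of $\Xi(\hat x,\cdot)$, and its index equals that of $\Theta(\hat x,\cdot)$ up to sign. This nonzero number is the degree of $\Xi(\hat w+t\gamma)$ for small $t>0$.

In case (i), let $(0,d_{\rm u},d_{\rm v})\in\mathcal T^{\rm lin}$ and put $\zeta:=d_{\rm u}-d_{\rm v}$. Then $d_{\rm u}+d_{\rm v}=\nu(\zeta)$ and $T(\zeta)=0$, so $d_{\rm u}=d_{\rm v}=0$. Thus $\gamma$ misses $\mathcal T^{\rm lin}$, and hence also $\mathcal T$.

In case (ii), calmness shows that $d\in\mathcal T$ with zero $x$-component must vanish. Thus $\gamma$ misses $\mathcal T$, and assumption 3 is void.

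In both cases Proposition 9 gives $\mathrm C_\delta$-stationarity. The multiplier equations of (6) read $a+Z^T\lambda=0$, $\mu_{\rm u}=\beta-\lambda$ and $\mu_{\rm v}=\beta+\lambda$. Inserting them into Definition 6 yields (7). □

**Corollary 12** (M-Stationarity for Nondegenerate $L$)**.** *Let $L$ be nondegenerate. Then $\hat w$ is M-stationary for (6) in each of the following cases.*

*(a) The point $\hat x$ is a local minimizer of $f(x,|z(x)|)$ for some continuous solution $z(\cdot)$ of (1) near $\hat x$ with $z(\hat x)=\hat z$.*

*(b) The point $\hat w$ is a local minimizer of (6), and $T$ has nonzero degree.*

*Proof.* We have $\delta=0$ and $T^{-1}(0)=\{0\}$. Apply Theorem 11 to the two sheets described after Definition 3. □

The theorem also bounds the limiting subdifferential $\partial\phi(\hat x)$, the set of limits of Fréchet subgradients at points $x_j\to\hat x$. We have no bound on the multipliers at nearby points, so we pass to the limit in the solutions instead.

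**Proposition 13** (Chain Rule)**.** *Let $\delta=0$, let $z(\cdot)$ be a Lipschitz solution of (1) near $\hat x$ with $z(\hat x)=\hat z$, and let $\phi(x)=f(x,|z(x)|)$. Then*

$$\partial\phi(\hat x)\subseteq\{a+Z^T\lambda:\ \lambda\text{ satisfies (7)}\}.$$

*Proof.* Let $p_j\to p$, where $p_j$ is a Fréchet subgradient of $\phi$ at $x_j\to\hat x$. Along a subsequence, $z(x_j)$ has a fixed signature $\sigma'\succeq\hat\sigma$. Choose $t_j\searrow0$ so small that the nonzero components of $z(x_j)$ keep their signs on the ball of radius $t_j$ around $x_j$, and that

$$\phi(x_j+t_j\xi)\ge\phi(x_j)+t_jp_j^T\xi-t_j/j\qquad(\|\xi\|\le1).$$

By the Arzelà–Ascoli theorem, a subsequence of the maps $\xi\mapsto(z(x_j+t_j\xi)-z(x_j))/t_j$ converges uniformly to a Lipschitz map $\zeta$ with $\zeta(0)=0$. Define $\nu'$ as in (2), with $\sigma'$ in place of $\hat\sigma$. Since $f$ and $F$ are $\mathcal C^1$,

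$$\zeta(\xi)=Z\xi+L\nu'(\zeta(\xi)),\qquad(a-p)^T\xi+b^T\nu'(\zeta(\xi))\ge0.$$

For small $\zeta$ we have $\nu'(\zeta)=|\sigma'+\zeta|-|\sigma'|$. Hence $\tilde z:=\sigma'+\zeta$ solves

$$\tilde z=\sigma'+Z\xi+L(|\tilde z|-|\sigma'|)$$

near $\xi=0$, and $0$ is a local minimizer of $(a-p)^T\xi+b^T|\tilde z(\xi)|$. This system has branch defect zero because $\sigma'\succeq\hat\sigma$.

Theorem 11(ii) gives $\lambda$ with $p=a+Z^T\lambda$ that satisfies (7) for $\sigma'$. An index with $\lambda_i=\pm\beta_i$ meets the conditions for an active index and is not counted in (7). So (7) also holds for $\hat\sigma$. □

The proof in [9] rests on Abadie's qualification, which is not available in our setting.

**Example 14** (Failure of the Usual Qualifications)**.** Let $\varepsilon\in\{0,1\}$ and consider, at the origin,

$$f=|z_1|-|z_2|,\qquad z_1=x+|z_1|-|z_2|,\qquad z_2=-\varepsilon x^2-|z_1|+|z_2|.$$

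Here $\det(I-L\Sigma)=1-\sigma_1-\sigma_2\in\{-1,1,3\}$. So $L$ is nondegenerate, but strong regularity fails. The equations of (6) are

$$-2v_1+u_2+v_2=x,\qquad u_1+v_1-2v_2=-\varepsilon x^2.$$

Setting $u_2=0$ and $q:=2x-\varepsilon x^2$ gives the Lipschitz solution

$$z_1=[q]^+-\tfrac13[q]^-,\qquad z_2=-\tfrac12\big(|z_1|+\varepsilon x^2\big).$$

Along it, $\phi=\frac12(|z_1|-\varepsilon x^2)$ has a strict local minimum at $0$. The multiplier equations give

$$\lambda_1=0,\qquad\mu^{(1)}=(1-\lambda_2,\,1-\lambda_2),\qquad\mu^{(2)}=(-1,\,2\lambda_2-1).$$

The M-multiplier promised by Corollary 12 is $\lambda_2=\frac12$. Since $\mu_{{\rm u},2}=-1$ for every $\lambda_2$, the branch problems with $\sigma_2=1$ have no KKT multipliers.

- For $\varepsilon=0$, the points $(x,z_1,z_2)=(t,0,t)$ with $t>0$ also solve (1), and there $f=-t$. So the origin is not a local minimizer of (6).
- For $\varepsilon=1$ and $x\ne0$, the second equation forces $v_2>0$. The solution is then unique, and the origin is a local minimizer of (6). The points $(t,0,t)$ have residual $t^2$ and span a descent ray in $\mathcal T^{\rm lin}$. Hence MPEC-ACQ, MPEC-GCQ and exact penalization of the residual norm all fail.

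The sequential qualifications [13, 16] fail for $\varepsilon=1$ as well. For the objective $-x$, the points $(t,0,t)$ with $\lambda=(0,-1/(2t))$ satisfy the multiplier equations and the M-sign conditions, with residual tending to zero. At the origin, however, an M-multiplier would need $\lambda=(1,\frac12)$, which gives the inadmissible pair $\mu^{(1)}=(-\frac12,\frac32)$.

Finally, append a variable $x'$ and the equations $z_3=(x')^3$ and $z_4=2|z_4|$. Corollary 12(a) still applies. Now *every* branch problem violates Guignard's qualification, since it fixes the sign of $x'$ and its linearization does not. Moreover, $\lambda=(0,0,0,1)$ is a Fritz John multiplier with objective weight zero and $\mu\ge0$.

The bound in Theorem 11 cannot be lowered.

**Proposition 15** (Sharpness)**.** *For every $r\ge1$ there is an implicit abs-normal form with polynomial $f$ and $F$, with $T^{-1}(0)=\{0\}$ and $\delta=r$, such that (1) has a locally unique Lipschitz solution, the origin is a strict local minimizer of $\phi$, and the origin is not $\mathrm C_{r-1}$-stationary for (6).*

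*Proof.* See Appendix A. □

The other hypotheses cannot simply be dropped either. The equation $z=2|z|+x^2$ has nondegenerate $L$, but its only solution is the origin. There is no sheet, and $f=x$ admits no multipliers. The equation $z=|z|$ has the calm sheet $z(x)=|x|$, but it violates both (i) and (ii). The objective $f=x/2+|z|$ is minimal on this sheet at the origin and admits no multipliers.

## 4 Implicit Abs-Normal NLPs

Proposition 9 also covers constraints. In this section, $z(\cdot)$ is a Lipschitz solution of (1) near $\hat x$ with $z(\hat x)=\hat z$, and it is directionally differentiable at $\hat x$.

**Definition 16** (Implicit Abs-Normal NLP)**.** Given $\mathcal C^1$ functions $g$ and $h$, where $g$ has $n_g$ components, the *implicit abs-normal NLP* is

$$\min_x\ f(x,|z(x)|)\quad\text{s.t.}\quad G(x):=g(x,|z(x)|)=0,\quad H(x):=h(x,|z(x)|)\ge0.\tag{8}$$

Its counterpart MPEC is (6) with the added constraints $g(x,u+v)=0$ and $h(x,u+v)\ge0$.

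**Proposition 17** (M-Stationarity with Constraints)**.** *Let $\hat x$ be a local minimizer of (8), and let the counterpart MPEC have branch defect zero in the sense of Definition 5. Assume that there are a direction $e\in\mathbb R^n$ and an $n_g$-dimensional subspace $E\subseteq\mathbb R^n$ such that*

1. *$H_l'(\hat x;e)>0$ for all active inequalities $l$, and*
2. *$e$ is an isolated zero of $G'(\hat x;\cdot)$ on $e+E$ with nonzero index. This condition is void if $n_g=0$.*

*Then $\hat w$ is M-stationary for the counterpart MPEC.*

*Proof.* Here $k=n_g+2s$. Put $U:=[z(\cdot)]^+$, $V:=[z(\cdot)]^-$ and

$$\Xi(x,u,v):=\big(G(x),\ u-U(x),\ v-V(x)\big).$$

This map satisfies assumption 1 of Proposition 9. It is Lipschitz and directionally differentiable at $\hat w$, so $t^{-1}\Xi(\hat w+td)\to\Xi'(\hat w;d)$ uniformly on bounded sets. In particular, $\Xi'(\hat w;\cdot)$ vanishes on $\mathcal T$.

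The direction $d_*:=(e,U'(\hat x;e),V'(\hat x;e))$ lies in $\mathcal O$ by condition 1. On the $k$-dimensional affine space $(e+E)\times\mathbb R^{2s}$, the homeomorphism

$$(d_{\rm x},d_{\rm u},d_{\rm v})\mapsto\big(d_{\rm x},\ d_{\rm u}-U'(\hat x;d_{\rm x}),\ d_{\rm v}-V'(\hat x;d_{\rm x})\big)$$

transforms $\Xi'(\hat w;\cdot)$ into the product of $G'(\hat x;\cdot)$ and the identity. By condition 2, $d_*$ is therefore an isolated zero of nonzero index.

Let $\gamma$ parametrize a small sphere around $d_*$ in this affine space. It lies in $\mathcal O\setminus\mathcal T$. By uniform convergence, $\Xi(\hat w+t\gamma)$ has nonzero degree for small $t>0$. Proposition 9 applies with $\delta=0$. □

## 5 Conclusion

M-stationarity of minimizers in abs-normal form does not depend on a triangular switching matrix or on Abadie's qualification. Nonsingular branches and one continuous solution of the switching equation suffice. If branches are singular but $T^{-1}(0)=\{0\}$, minimizers on a sheet remain C-stationary, and the branch defect is the exact worst-case number of negative multiplier pairs.

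## A On the sharpness of the defect bound

We prove Proposition 15, first for $r=1$. Let $n=2$ and $s=5$. With

$$\ell:=|z_1|-|z_2|-|z_3|+|z_4|,\qquad F_5:=\ell-\ell^3,$$

define

$$F_1:=x_1,\quad F_2:=x_2,\quad F_3:=\tfrac12(|z_5|+F_5)-|z_1|,\quad F_4:=\tfrac12(|z_5|-F_5)-|z_2|,$$

and let $f:=|z_1|+|z_2|-2|z_5|$.

**Solutions.** Write $u=[z]^+$ and $v=[z]^-$. Every solution of (1) satisfies

$$z_3=u_5-|z_1|,\qquad z_4=v_5-|z_2|,\qquad 2(u_3-u_4)=z_5-\ell=-\ell^3.$$

If $0<\ell<1$, then $z_5>0$. This gives $z_4\le0$ and $2u_3=-\ell^3<0$, which is impossible. The case $-1<\ell<0$ is symmetric. So $\ell=z_5=0$ near the origin, and the only candidate is

$$z(x)=(x_1,\ x_2,\ -|x_1|,\ -|x_2|,\ 0).$$

It does solve (1), and $\phi(x)=|x_1|+|x_2|$ has a strict minimum at $0$.

**Linearization.** After invertible row operations, the linearized equations of (6) read

$$\begin{aligned}
u_1-v_1-x_1&=0,\\
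u_2-v_2-x_2&=0,\\
u_3-v_3-u_5+u_1+v_1&=0,\\
u_4-v_4-v_5+u_2+v_2&=0,\\
u_3-u_4&=0.
\end{aligned}$$

On each branch, the first four rows are unit triangular in $z_1,\dots,z_4$. The last row vanishes when $\sigma_3=\sigma_4=-1$. Hence $\delta=1$.

For $x=0$, a complementary solution has $z_1=z_2=0$, $z_3=u_5$ and $z_4=v_5$. The last row then forces $u_5=v_5=0$. Hence $T^{-1}(0)=\{0\}$.

**Multipliers.** Let $\lambda_1,\dots,\lambda_5$ belong to the five rows above. The row operations do not change the set of possible $\mu$. Stationarity in $x$ gives $\lambda_1=\lambda_2=0$, and so

$$\mu^{(1)}=(1-\lambda_3,\,1-\lambda_3),\qquad\mu^{(2)}=(1-\lambda_4,\,1-\lambda_4),\qquad\mu^{(5)}=(\lambda_3-2,\,\lambda_4-2).$$

If neither $\mu^{(1)}$ nor $\mu^{(2)}$ is negative, then $\lambda_3,\lambda_4\le1$, and $\mu^{(5)}$ is negative. Every multiplier thus has a negative pair.

For general $r$, take $r$ copies in disjoint variables and add the objectives. The branch Jacobians are block diagonal, so $\delta=r$. Local uniqueness, strict minimality and $T^{-1}(0)=\{0\}$ carry over. Every multiplier has a negative pair in each copy, so the origin is not $\mathrm C_{r-1}$-stationary. □
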